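\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}
\renewcommand{\thelem}{A.\arabic{lem}}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\wh}{\widehat}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{A Short Proof of the Value Bound for Augmented Multistage Outcome-Weighted Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A dynamic treatment regimen chooses each of a patient's successive treatments from the history observed so far. Augmented multistage outcome-weighted learning (AMOL) estimates the best regimen by solving one weighted support vector machine per stage. Liu, Wang, Kosorok, Zhao and Zeng (2016) bound the value lost by this estimate, using entropy estimates for Gaussian kernels and an oracle inequality that rests on Talagrand's inequality. We give a short, self-contained proof that uses neither, and that removes the entropy term from the bound. The original argument treats the fitted weights as fixed, and we show by examples that the theorem is false as printed. We therefore prove it with the dependence between weights and sample made explicit. The bound holds when the later-stage rules are independent of the current sample. It also holds for a single shared sample when the later treatment effects are bounded away from zero and the limiting imputations are bounded.
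\end{abstract}

\section{Introduction}

Chronic disorders are treated through a series of decisions, each informed by the patient's response to the earlier ones. A dynamic treatment regimen (DTR) specifies a rule for every such decision (Murphy, 2003), and sequentially randomized trials supply data from which the rules can be learned. The basic theoretical question is how much expected reward, or value, is lost by following the learned regimen instead of the best one.

Outcome-weighted learning (O-learning) treats the choice of a rule as weighted classification. It was developed for one stage by Zhao et al.\ (2012) and for several stages by Zhao et al.\ (2015). Liu et al.\ (2016) added residual weights and regression-based augmentation, and called the method AMOL. Their main result, Theorem 3.4, is an exponential tail bound for the value loss. (A journal version appeared as Liu et al., 2018. Our numbering and comments refer to the 2016 text.) Its proof uses two theorems of Zhao et al.\ (2012) and the machinery of Steinwart and Scovel (2007): entropy bounds for Gaussian kernel spaces, an approximation theorem, and an oracle inequality derived from local Rademacher averages and Talagrand's inequality.

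Lighter arguments are known for one stage with fixed, bounded weights. Sridharan et al.\ (2008) showed that a support vector machine objective with penalty parameter $\lambda$ converges at rate $1/(n\lambda)$ without any entropy condition. In the work closest to ours, Wang (2026) obtains this rate in expectation for single-stage O-learning. That proof follows Bach (2024) in combining strong convexity with concentration inequalities, and quotes the approximation theorem. Zhou and Kosorok (2017) prove consistency for single-stage augmented weights. For several stages, Sakaguchi (2024) analyzes backward induction with cross-fitted scores over policy classes of bounded entropy.

This paper makes three contributions. First, we prove the multistage bound from first principles. On $[-1,1]$ the hinge loss is linear, so errors in the weights and in the later rules enter additively. The only empirical process left is controlled by completing a square. No covering number, peeling argument or quoted concentration inequality is needed. Second, the resulting bound is stronger, because one of its four terms disappears. Third, we correct the hypotheses. The oracle inequality used by Liu et al.\ concerns a loss that does not depend on the sample, whereas their loss is built from fitted functions. Without some condition on this dependence their theorem is false. Our theorems state such conditions, and examples show that they cannot simply be omitted.

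Section 2 describes AMOL and derives the inequality on which the proof is based. Section 3 states the theorems, Section 4 gives the examples, and Section 5 discusses what remains open. The theorems are proved in the Appendix.

\section{Methodologies}

\subsection{Dynamic Treatment Regimens and Value Functions}

A trajectory is $(X_1,A_1,R_1,\dots,X_K,A_K,R_K)$, with covariates $X_k$, treatments $A_k\in\{-1,1\}$ and rewards $R_k$. The history at stage $k$ is $H_k=(X_1,A_1,\dots,A_{k-1},X_k)\in\mathbb R^{p_k}$. Given the past, treatment $a$ is assigned with known probability $\pi_k(a,H_k)\ge c_0>0$. We take the rewards and histories to be bounded. Liu et al.\ use both conventions: they rescale rewards to $[-1,1]$, and the kernel results they invoke are for bounded domains.

We write $P$ for integration over a new trajectory, with all fitted functions held fixed, and $\Pr$ for probability over the training data. We set $\sign(0)=1$. The letter $C$ denotes constants that do not depend on the sample size $n$ or on the tail parameter $\tau$ below.

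For a regimen $d=(d_1,\dots,d_K)$, let
\[
w_k^d=\prod_{j=k}^K\frac{I(A_j=d_j(H_j))}{\pi_j(A_j,H_j)},\qquad
Y_k=\sum_{j=k}^KR_j,\qquad U_k^d=E[w_k^dY_k\mid H_k],
\]
with $w_{K+1}^d=1$ and $Y_{K+1}=U^d_{K+1}=0$. The value from stage $k$ is $\V_k(d)=PU_k^d$. Sequential randomization gives
\[
U_k^d=Q_k^d(H_k,d_k(H_k)),\qquad Q_k^d(h,a)=E[R_k+U_{k+1}^d\mid H_k=h,A_k=a].
\]
The treatment contrast $\Delta_k^d=Q_k^d(\cdot,1)-Q_k^d(\cdot,-1)$ depends only on $d_{k+1},\dots,d_K$. The optimal regimen is defined backward by $d_k^*=\sign(\Delta_k)$, where $\Delta_k=\Delta_k^{d^*}$. We write $Q_k^*$ and $U_k^*$ for its $Q$ and $U$ functions. By backward induction, $Q_k^*\ge Q_k^d$ and $U_k^*\ge U_k^d$ for every $d$.

\subsection{Augmented Multistage O-Learning}

For an imputation function $g$ and a centering function $s$, define the signed weight
\[
Z_k(d,g,s)=\frac{A_k}{\pi_k(A_k,H_k)}\Big\{R_k+w^d_{k+1}Y_{k+1}+(1-w^d_{k+1})g(H_{k+1})-s(H_k)\Big\},
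\]
where the term in $g$ is absent for $k=K$. Since $E[w^d_{k+1}\mid H_{k+1}]=1$, the expression in braces has mean $Q_k^d(H_k,A_k)-s(H_k)$ given $(H_k,A_k)$. Hence, for all integrable $g$ and $s$,
\begin{equation}\label{mean}
E[Z_k(d,g,s)\mid H_k]=\Delta_k^d(H_k).
\end{equation}
It is also clear that
\begin{equation}\label{lip}
|Z_k(d,g,s)|\le C(1+|g|+|s|),\qquad |Z_k(d,g,s)-Z_k(d,g',s')|\le C(|g-g'|+|s-s'|).
\end{equation}

Stage $k$ is fitted on a sample $S_k$ of $n$ independent trajectories, with sample mean $\PP_{nk}$. The samples may coincide, as in Liu et al., or be disjoint. Given regression fits $\wh g_k,\wh s_k$ and the rules already estimated for later stages, put $\wh Z_k=Z_k(\wh d,\wh g_k,\wh s_k)$. For $k=K,\dots,1$, AMOL computes
\begin{equation}\label{amol}
\wh f_k=\mathop{\rm argmin}_{f\in\HH_k}\ \PP_{nk}\big(|\wh Z_k|-\wh Z_kf(H_k)\big)^++\lambda_k\|f\|^2,\qquad \wh d_k=\sign(\wh f_k).
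\end{equation}
Here $\HH_k$ is a reproducing kernel Hilbert space (RKHS) and $\lambda_k>0$ depends on $n$. This is the estimator in Section 2.3 of Liu et al., whose weight $\wh W_k$ equals $A_k\wh Z_k$.

\subsection{Linearizing the Hinge Loss}

Let $\chi(t)=\max\{-1,\min(t,1)\}$. Clipping by $\chi$ is a standard device for support vector machines (Steinwart and Christmann, 2008). For all real $z$ and $t$,
\[
(|z|-zt)^+\ge |z|-z\chi(t),\qquad\text{with equality if }|t|\le1 .
\]
Drop the index $k$, and compare $\wh f$ in (\ref{amol}) with any $f^0\in\HH$ such that $|f^0|\le1$. The terms $|\wh Z|$ cancel, leaving
\[
\PP_n[\wh Z(f^0-\chi(\wh f))]\le\lambda\|f^0\|^2-\lambda\|\wh f\|^2\le2\lambda\|f^0\|^2-\frac\lambda2\|\wh f-f^0\|^2 .
\]
The left side is linear in the weight, and $|f^0-\chi(\wh f)|\le2$. So for any other weight $Z$,
\begin{equation}\label{basic}
\PP_n[Z(f^0-\chi(\wh f))]+\frac\lambda2\|\wh f-f^0\|^2\le2\lambda\|f^0\|^2+2\PP_n|\wh Z-Z| .
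\end{equation}
This deterministic inequality is all that the proofs use about the minimization.

\section{Theoretical Results}

The smoothness assumption is the geometric noise condition of Steinwart and Scovel (2007).

\begin{definition}[Geometric noise exponent]
Let $\OO_k^\pm=\{h\in{\rm Supp}(H_k):\pm\Delta_k(h)>0\}$. For $h\in\OO_k^\pm$ let $\rho_k(h)=\dist(h,\OO_k^\mp)$, the distance to the empty set being infinite. Stage $k$ has geometric noise exponent $q_k>0$ if
\[
P\big[|\Delta_k|\exp(-\rho_k^2/\theta)\big]\le C\theta^{q_kp_k/2}\qquad\text{for all }\theta>0 .
\]
\end{definition}

Liu et al.\ state this with $2\eta_k^*-1=2\Delta_k/\sum_a\{Q_k^*(\cdot,a)/\pi_k(a,\cdot)\}$ in place of $\Delta_k$. The denominator is understood to be positive, so that the sign of $2\eta_k^*-1$ is the optimal treatment. It is also bounded, so their condition implies ours. The three conditions of their theorem are as follows, for each $k$.

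\begin{itemize}
\item[(C.1)] Stage $k$ has geometric noise exponent $q_k$.
\item[(C.2)] There are functions $g_k^*,s_k^*$ and constants $c',\beta_k>0$ such that, for all $n$ and $\tau\ge1$, each of the inequalities
\[
P\big(|\wh g_k-g_k^*|+|\wh s_k-s_k^*|\big)\le c'\tau n^{-\beta_k},\qquad
\|\wh g_k\|_\infty+\|\wh s_k\|_\infty\le c'\tau/\sqrt{\lambda_{k+1}}
\]
holds with probability at least $1-e^{-\tau}$.
\item[(C.3)] $\HH_k$ has kernel $\kappa(x,y)=\exp(-\sigma_k^2|x-y|^2)$, where $\sigma_k=\lambda_k^{-1/((q_k+1)p_k)}$.
\end{itemize}
At the last stage we set $\wh g_K=g_K^*=0$ and $\lambda_{K+1}=\lambda_K$. Then (C.2) is the condition of their single-stage Theorem 3.2, which they apply at that stage.

Theorem 3.4 of Liu et al.\ asserts the following when $n\lambda_j\to\infty$. For any $\delta_j>0$ and $0<v_j\le2$ there is a constant $c$ such that, for all $\tau\ge1$, with probability at least $1-(K-k+1)e^{-\tau}$,
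\begin{equation}\label{source}
\V_k(d^*)-\V_k(\wh d)\le c\sum_{j=k}^Kc_0^{-(K-j)}\Big[\lambda_j^{-\frac2{2+v_j}+\frac{(2-v_j)(1+\delta_j)}{(2+v_j)(1+q_j)}}n^{-\frac2{2+v_j}}+\epsilon_j(\tau)\Big],
\end{equation}
where
\[
\epsilon_j(\tau)=\frac{\tau}{n\lambda_j}+\frac{\tau}{n^{\beta_j}}+\lambda_j^{q_j/(q_j+1)} .
\]
Their proof treats the later rules and the regression fits as fixed at stage $k$. For the later rules, this is justified by the following condition.
\begin{itemize}
\item[(C.4)] For each $k<K$, $(\wh d_{k+1},\dots,\wh d_K)$ is independent of $S_k$.
\end{itemize}
For the regression fits, we may assume either independence or the in-sample form of (C.2).
\begin{itemize}
\item[(C.2$'$)] Condition (C.2) holds with $\PP_{nk}$ in place of $P$.
\end{itemize}

\begin{thm}\label{main}
Assume (C.1), (C.3) and (C.4).

(a) Under (C.2$'$), there is a constant $c$ such that for all $n$, all $k$ and all $\tau\ge1$,
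\begin{equation}\label{ours}
\Pr\Big\{\V_k(d^*)-\V_k(\wh d)\le c\sum_{j=k}^K\epsilon_j(\tau)\Big\}\ge1-e^{-\tau}.
\end{equation}

(b) Suppose instead that (C.2) holds with square-integrable $g_k^*,s_k^*$, and that each pair $(\wh g_k,\wh s_k)$ is independent of $S_k$. Then (\ref{ours}) holds for $1\le\tau\le\min_j\lambda_j^{-1/2}$. It holds for all $\tau\ge1$ if $\tau^2/(n\sqrt{\lambda_j})$ is added to $\epsilon_j(\tau)$.
\end{thm}

The bound (\ref{ours}) implies (\ref{source}) for every choice of $v_j$ and $\delta_j$. The limits $g_k^*$ and $s_k^*$ may be misspecified and unbounded. Their square integrability in (b) is also assumed in Theorem 3.2 of Liu et al. With $\lambda_j=n^{-(q_j+1)/(2q_j+1)}$, stage $j$ contributes $O_p(n^{-q_j/(2q_j+1)}+n^{-\beta_j})$ to the loss.

Condition (C.4) is empty when $K=1$. In general it can be arranged by dividing the subjects into $K$ equal groups and using only $S_k,\dots,S_K$ at stage $k$, which leaves these rates unchanged. Part (a) allows the regressions to be fitted on $S_k$ itself. For linear working models, such as those that Liu et al.\ use, (C.2) already implies (C.2$'$). Indeed, the fits and their limits then lie in a fixed finite-dimensional space of bounded functions. By equivalence of norms, all members $u$ of that space satisfy $|u|\le CP|u|$ outside a single null set.

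The next theorem dispenses with (C.4) when the optimal treatments at later stages are distinct.

\begin{thm}\label{shared}
Let $S_1=\dots=S_K$. Assume (C.1), (C.2$'$) and (C.3), with each $g_k^*$ bounded.

(a) If $|\Delta_j|\ge\delta>0$ almost surely for $j=2,\dots,K$, then (\ref{ours}) holds for all $n$, $k$ and $\tau\ge1$.

(b) If $P(\Delta_j=0)=0$ for $j=2,\dots,K$, and $\lambda_j\to0$ and $n\lambda_j\to\infty$ for all $j$, then $\V_k(\wh d)\to\V_k(d^*)$ in probability.
\end{thm}

\section{Examples}

Three examples explain why our statements differ from the printed one. The proofs in the Appendix do not depend on them.

All three use a two-stage trial with $\pi_k\equiv1/2$, in which $X_2$ is uniform on $[0,1]$ and independent of the past. The rewards $(R_1,R_2)$ are $(0,3)$ if $A_1=1$ and $(3,1)$ if $A_1=-1$. Then $\Delta_2=0$ and $\Delta_1=-1$, so the value loss is $P(\wh d_1=1)$. Both forms of (C.1) hold for every exponent. Take $q_k=1$, $\beta_k=1/2$ and $\lambda_k=n^{-1/2}$. With $v_j=2$, the right side of (\ref{source}) is $O(n^{-1/4}+\tau n^{-1/2})$.

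\medskip\noindent\textbf{Example 1: (C.2) does not control fits that depend on the sample.}
Let $X_1$ be uniform on $[0,1]$ and $\wh g_1=\wh s_2=0$. Let $\wh s_1$ equal the pseudo-outcome $R_1+w_2^{\wh d}R_2\in[0,6]$ at each observed value of $X_1$, and vanish elsewhere. Then (C.2) holds with zero limits, but every first-stage weight is zero. Hence $\wh f_1=0$ and the loss is $1$, whether or not (C.4) holds. Liu et al.\ write (C.2) for all $\tau>0$. To satisfy that version too, use this $\wh s_1$ only when the first subject has $A_1=1$, and take $\wh s_1=0$ otherwise. The loss is then $1$ with probability at least $1/2$.

\medskip\noindent\textbf{Example 2: (C.4) cannot be omitted, even for uniformly accurate fits.}
Use one sample, with $X_1=0$ and $\wh g_1=\wh s_1=0$. The Gaussian kernel matrix of the distinct points $H_{i2}$ is invertible, so there are numbers $b_l$ with $\sum_lb_l\kappa(H_{l2},H_{i2})=A_{i2}$ for all $i$. Choose a bounded continuous $u$ with $u(H_{i2})=A_{i2}b_i$. Put $\wh s_2=s_2^*-tu$, where $s_2^*=E[R_2\mid H_2]=R_2$, $0<t\le n\lambda_2$ and $t\|u\|_\infty\le e^{-n}$. Both (C.2) and (C.2$'$) hold, and $\wh Z_{i2}=2tb_i$.

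Removing the positive part from (\ref{amol}) gives a lower bound for the objective. This bound is minimized by $f=t(n\lambda_2)^{-1}\sum_lb_l\kappa(H_{l2},\cdot)$. Since $f(H_{i2})=tA_{i2}/(n\lambda_2)\in[-1,1]$, the bound is exact at $f$, and so $\wh f_2=f$. Thus every subject appears to have followed $\wh d_2$. The weight $\wh Z_1=2A_1(R_1+2R_2)$ is then $12$ or $-10$ with equal probability, and $\PP_n\wh Z_1\to1$. The first-stage solution is a multiple of $\kappa(0,\cdot)$ with the sign of $\PP_n\wh Z_1$. So the loss is $1$ with probability tending to one.

\medskip\noindent\textbf{Example 3: in Theorem \ref{main}(b), the unmodified bound fails for large $\tau$.}
Let $X_1$ be $0$ with probability $1/2$, and uniform on $[0,1]$ otherwise. Take $\wh g_1=\wh s_2=R_2$, a function of $H_2$, so that $\wh f_2=0$. Let $J=(0,n^{-3/4}]$ and $\wh s_1=Tn^{1/4}I(X_1\in J)$, where $T$ is a standard exponential variable independent of the sample. The hypotheses of (b) hold with $s_1^*=0$.

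Consider the event that $T\ge n^{0.4}$, that the first $\lceil n^{0.4}\rceil$ subjects have $X_1\in J$ and $A_1=-1$, and that no other subject has $X_1\in J$. Its probability is at least $\exp(-Cn^{0.4}\log n)$. On this event, for large $n$, those first subjects have $\wh Z_1\ge n^{0.65}$ and the others have $|\wh Z_1|\le8$. The objective at $2\kappa(0,\cdot)$ is at most $28$, so $\|\wh f_1\|\le Cn^{1/4}$. For $x\in J$ it follows that
\[
|\wh f_1(x)-\wh f_1(0)|\le\sqrt2\,\sigma_1x\|\wh f_1\|\le Cn^{-1/4}.
\]
If $\wh f_1(0)\le0$, the objective would be at least $n^{0.05}/2>28$. So $\wh f_1(0)>0$, and the loss is at least $1/2$. This contradicts (\ref{source}) at $\tau=n^{0.45}$.

\section{Discussion}

Two features account for the shortness of the proof. Linearity lets us approximate only the optimal rule, once, whatever the weights are. It also avoids comparing hinge risks of unbounded functions. The penalty in (\ref{amol}) then absorbs the empirical process over the whole RKHS, so the size of that space never has to be measured.

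One case is not settled here. Suppose that all stages share one sample and the later contrasts are not bounded away from zero. Example 2 shows that accuracy of the regression fits does not then suffice for (\ref{source}). It does not exclude that the bound holds for a particular fitting method, such as least squares. A proof would have to control the sign of $\wh f_j$ at sample points where $\wh f_j$ is nearly zero, which a bound on $\|\wh f_j\|$ does not do.

\bigskip
\begin{center}\bf APPENDIX\end{center}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

We need two lemmas. The first bounds an offset process in the sense of Liang et al.\ (2015). Its contraction step is the two-point argument of Ledoux and Talagrand (1991, Theorem 4.12), carried out with an additive term as in Meir and Zhang (2003). Kanade et al.\ (2022) also symmetrize and contract an exponential moment of an offset process.

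\begin{lem}\label{dev}
Let $\HH$ be a Gaussian RKHS, let $f^0\in\HH$ satisfy $|f^0|\le1$, and let $\lambda>0$ and $\tau\ge1$. Let $(H_i,Z_i)$, $i\le n$, be independent copies of $(H,Z)$, where
\begin{equation}\label{mom}
P\big[Z^2\exp(|Z|\sqrt{\tau/n})\big]\le B .
\end{equation}
Then with probability at least $1-e^{-\tau}$, every $f\in\HH$ satisfies
\[
(P-\PP_n)[Z(f^0-\chi(f))]\le\frac\lambda4\|f-f^0\|^2+4(B+2)^2\frac{\tau}{n\lambda}.
\]
\end{lem}

\begin{proof}
Put $\mu=\lambda/4$, $\psi_f=Z(f^0-\chi(f))$ and $\Gamma=\sup_f\{(P-\PP_n)\psi_f-\mu\|f-f^0\|^2\}$. This supremum and those below are nonnegative, as $f=f^0$ shows. The function $\Phi(x)=\cosh\sqrt{n\mu\tau x}$ is a power series with nonnegative coefficients, so it is increasing and convex on $[0,\infty)$.

By Jensen's inequality, replacing $P$ by the mean over an independent copy of the sample does not decrease $E\Phi(\Gamma)$. The paired differences are symmetric, so we may multiply them by independent random signs $\zeta_i$. Give half of the penalty to each sample and use convexity again to obtain
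\begin{equation}\label{sym}
E\Phi(\Gamma)\le E\Phi\Big(\sup_f\Big\{\frac2n\sum_i\zeta_i\psi_f(H_i,Z_i)-\mu\|f-f^0\|^2\Big\}\Big).
\end{equation}

Next we remove $\chi$, one summand at a time. Condition on everything except $\zeta_i$. Let $a(f)=2\psi_f(H_i,Z_i)/n$, let $b(f)$ be the same expression without $\chi$, and let $u(f)$ collect all other terms. Then $|a(f)-a(f')|\le|b(f)-b(f')|$ and $|a|\le|b|$. Let $x_1\ge x_2$ be the two numbers $\sup(u\pm a)$, and let $y_1\ge y_2$ be the two numbers $\sup(u\pm b)$. We have
\[
x_1=\sup(u+|a|)\le y_1,\qquad x_1+x_2=\sup_{f,f'}\{u(f)+u(f')+|a(f)-a(f')|\}\le y_1+y_2 .
\]
Hence $\Phi(x_1)+\Phi(x_2)\le\Phi(y_1)+\Phi(y_2)$. This is clear if $x_2\le y_2$. Otherwise convexity gives $\Phi(x_2)-\Phi(y_2)\le\Phi(x_1+x_2-y_2)-\Phi(x_1)\le\Phi(y_1)-\Phi(x_1)$. So removing $\chi$ does not decrease the right side of (\ref{sym}).

Without $\chi$, the supremum is found by completing a square. With $\xi=\sum_i\zeta_iZ_i\kappa(H_i,\cdot)$, it is
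\[
\sup_{h\in\HH}\Big\{\frac2n\langle\xi,h\rangle-\mu\|h\|^2\Big\}=\frac{\|\xi\|^2}{n^2\mu}.
\]
Now expand $\|\xi\|^{2m}=\{\sum_{i,l}\zeta_i\zeta_lZ_iZ_l\kappa(H_i,H_l)\}^m$. Every product of signs has mean $0$ or $1$, and $|\kappa|\le1$. Therefore $E\|\xi\|^{2m}\le E(\sum_i\zeta_i|Z_i|)^{2m}$ for every integer $m\ge0$. With $t=\sqrt{\tau/n}$ and $\cosh x\le1+x^2e^{|x|}$, this gives
\[
E\Phi(\Gamma)\le E\cosh(t\|\xi\|)\le E\cosh\Big(t\sum_i\zeta_i|Z_i|\Big)=\{P\cosh(tZ)\}^n\le e^{B\tau}.
\]
By Markov's inequality, $\Pr\{\Gamma>(B+2)^2\tau/(n\mu)\}\le e^{B\tau}/\cosh((B+2)\tau)\le2e^{-2\tau}\le e^{-\tau}$.
\end{proof}

The second lemma uses the Gaussian smoothing construction of Steinwart and Scovel (2007, Theorem 2.7).

\begin{lem}\label{app}
Under (C.1) and (C.3), there is a nonrandom $f_k^0\in\HH_k$ with $|f_k^0|\le1$ and
\[
\lambda_k\|f_k^0\|^2+P[\Delta_k(d_k^*-f_k^0)]\le C\lambda_k^{q_k/(q_k+1)} .
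\]
\end{lem}

\begin{proof}
Drop the index $k$. Within distance $1$ of the support of $H$, let $u(y)=1$ if $\dist(y,\OO^+)\le\dist(y,\OO^-)$, and let $u(y)=-1$ otherwise. Let $u=0$ elsewhere. Let $\gamma$ be the density of $N\sim\mathcal N(0,I_p/(4\sigma^2))$, and put $f^0=\gamma*u$, so that $|f^0|\le1$. Since
\[
\kappa(x,y)=(\pi/\sigma^2)^{p/2}\int\gamma(x-z)\gamma(y-z)\,dz,
\]
the map $x\mapsto(\pi/\sigma^2)^{p/4}\gamma(x-\cdot)\in L_2(\mathbb R^p)$ is a feature map for $\kappa$. Hence $f^0\in\HH$ and $\|f^0\|^2\le(\sigma^2/\pi)^{p/2}\int u^2\le C\sigma^p$.

For $h\in\OO^\pm$, the triangle inequality shows that $u=d^*(h)$ on the open ball about $h$ of radius $\min\{\rho(h)/2,1\}$. Since $Ee^{\sigma^2|N|^2}=2^{p/2}$, Markov's inequality gives
\[
|d^*(h)-f^0(h)|\le2\Pr\big(|N|\ge\min\{\rho(h)/2,1\}\big)\le C\big(e^{-\sigma^2\rho(h)^2/4}+e^{-\sigma^2}\big).
\]
By (C.1) with $\theta=4/\sigma^2$, we get $P[\Delta(d^*-f^0)]\le C\sigma^{-qp}$. Finally, $\lambda\sigma^p=\sigma^{-qp}=\lambda^{q/(q+1)}$.
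\end{proof}

We also use an elementary bound. If $0\le F\le b$ is a fixed function, then $Pe^{F/b}\le1+2PF/b\le e^{2PF/b}$. Markov's inequality then gives
\begin{equation}\label{chern}
\Pr\{\PP_nF\le2PF+b\tau/n\}\ge1-e^{-\tau}.
\end{equation}

\medskip\noindent\textbf{Proof of Theorem \ref{main}.}

It is enough to obtain failure probability $4Ke^{-\tau}$, because replacing $\tau$ by $\tau+\log(4K)$ changes only $c$. In (b) it is enough to prove the last assertion, because $\tau^2/(n\sqrt{\lambda_j})\le\tau/(n\lambda_j)$ when $\tau\le\lambda_j^{-1/2}$. The value loss is bounded, so we may also assume that $\lambda_j\le1$ and $\tau\le\alpha n\lambda_j$ for all $j\ge k$. Here $\alpha\in(0,1]$ is a constant chosen in Step 3. For $j\ge k$, write
\[
r_j=\V_j(d^*)-\V_j(\wh d),\qquad e_j=P[\Delta_j(d_j^*-\chi(\wh f_j))],
\]
with $r_{K+1}=0$.

\smallskip\noindent\emph{Step 1: one stage.}
Let $Z=Z_j(d,g,s)$, where $g$ and $s$ are nonrandom and $(d_{j+1},\dots,d_K)$ is independent of $S_j$. Suppose that (\ref{mom}) holds with a constant $B$. Apply Lemma \ref{dev} conditionally on these rules, and add its conclusion at $f=\wh f_j$ to (\ref{basic}). By (\ref{mean}), with probability at least $1-e^{-\tau}$,
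\[
P[\Delta_j^d(f_j^0-\chi(\wh f_j))]+\frac{\lambda_j}4\|\wh f_j-f_j^0\|^2\le2\lambda_j\|f_j^0\|^2+\frac{C\tau}{n\lambda_j}+2\PP_{nj}|\wh Z_j-Z| .
\]
Replacing $\Delta_j^d$ by $\Delta_j$ and using Lemma \ref{app}, we obtain
\begin{equation}\label{stage}
e_j+\frac{\lambda_j}4\|\wh f_j-f_j^0\|^2\le C\epsilon_j(\tau)+2\PP_{nj}|\wh Z_j-Z|+2P|\Delta_j-\Delta_j^d| .
\end{equation}

\smallskip\noindent\emph{Step 2: backward recursion.}
Let $D_j=\sum_{a=\pm1}(Q_j^*-Q_j^{\wh d})(H_j,a)$. Both summands are nonnegative, so $|\Delta_j-\Delta_j^{\wh d}|\le D_j$ and
\[
U_j^*-U_j^{\wh d}\le|\Delta_j|I(\wh d_j\ne d_j^*)+D_j .
\]
Moreover, $PD_j=P[(U_{j+1}^*-U_{j+1}^{\wh d})/\pi_j(A_j,H_j)]\le r_{j+1}/c_0$. Since $I(\wh d_j\ne d_j^*)\le1-d_j^*\chi(\wh f_j)$, it follows that
\begin{equation}\label{rec}
r_j\le e_j+r_{j+1}/c_0 .
\end{equation}
Combining this with (\ref{stage}) for $d=\wh d$, as (C.4) permits, and using (\ref{lip}), we find
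\begin{equation}\label{final}
r_j\le\frac3{c_0}r_{j+1}+C\epsilon_j(\tau)+C\,\PP_{nj}F_j,\qquad F_j=|\wh g_j-g|+|\wh s_j-s| .
\end{equation}

\smallskip\noindent\emph{Step 3: the regression fits.}
It remains to choose $g$ and $s$, verify (\ref{mom}), and bound $\PP_{nj}F_j$.

In case (a), take $(g,s)=(g_j^*,s_j^*)$. Then $\PP_{nj}F_j\le c'\tau n^{-\beta_j}$ with probability at least $1-e^{-\tau}$. To verify (\ref{mom}), use (C.2$'$) at one fixed sample size $n_0$. At the first subject, $|g|+|s|$ is at most $\|\wh g_j\|_\infty+\|\wh s_j\|_\infty+n_0\PP_{n_0j}F_j$. Hence $P(|g|+|s|>Ct)\le2e^{-t}$ for all $t\ge1$. Since $\tau/n\le\alpha$, this tail bound and (\ref{lip}) give (\ref{mom}) when $\alpha$ is small enough.

In case (b), let $g$ and $s$ be $g_j^*$ and $s_j^*$ truncated to $[-M,M]$, where $M=c'/\sqrt{\lambda_{j+1}}$. By (\ref{lip}), $PZ^2\le C$ and $|Z|\sqrt{\tau/n}\le C(1+2M)\sqrt{\lambda_{j+1}}\le C$, so (\ref{mom}) holds. At $\tau=1$ the two events in (C.2) intersect, because $2/e<1$. Thus some pair of functions bounded by $M$ is within $c'n^{-\beta_j}$ of $(g_j^*,s_j^*)$ in $L_1(P)$, and the truncated pair is at least as close. On the two events in (C.2) at level $\tau$, we therefore have $PF_j\le2c'\tau n^{-\beta_j}$ and $F_j\le3M\tau$. Apply (\ref{chern}) conditionally on the fits. With probability at least $1-3e^{-\tau}$,
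\[
\PP_{nj}F_j\le4c'\tau n^{-\beta_j}+\frac{3c'\tau^2}{n\sqrt{\lambda_{j+1}}} .
\]

In either case, the exceptional events at each stage have total probability at most $4e^{-\tau}$. Iterating (\ref{final}) from $j=K$ down to $j=k$ proves the theorem. \qed

\medskip\noindent\textbf{Proof of Theorem \ref{shared}.}

Keep the same reductions and notation, and put $m_j=\PP_n[1-d_j^*\chi(\wh f_j)]\ge\PP_nI(\wh d_j\ne d_j^*)$. In Step 1 use the nonrandom weight $Z=Z_j(d^*,g_j^*,s_j^*)$, which satisfies (\ref{mom}) by case (a) of Step 3. Since $g_j^*$ is bounded, $|\wh Z_j-Z|\le CF_j+C\sum_{l>j}I(\wh d_l\ne d_l^*)$. So (\ref{stage}) and (C.2$'$) give
\begin{equation}\label{sh1}
e_j+\frac{\lambda_j}4\|\wh f_j-f_j^0\|^2\le C\Big\{\epsilon_j(\tau)+\sum_{l>j}m_l\Big\}.
\end{equation}
Now write $m_j=\PP_n[1-d_j^*f_j^0]+\PP_n[d_j^*(f_j^0-\chi(\wh f_j))]$. Apply (\ref{chern}) to the first term, and Lemma \ref{dev} with $Z=-d_j^*$ to the second. This yields
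\[
m_j\le P[1-d_j^*f_j^0]+P[1-d_j^*\chi(\wh f_j)]+\frac{\lambda_j}4\|\wh f_j-f_j^0\|^2+\frac{C\tau}{n\lambda_j}.
\]
The two displays hold together with probability at least $1-4e^{-\tau}$. For $|u|\le1$ and $0<\delta\le1$,
\[
1-d_j^*u\le\delta^{-1}\Delta_j(d_j^*-u)+2I(|\Delta_j|<\delta).
\]
Therefore Lemma \ref{app} and (\ref{sh1}) give
\begin{equation}\label{sh2}
m_j\le\frac C\delta\Big\{\epsilon_j(\tau)+\sum_{l>j}m_l\Big\}+4P(|\Delta_j|<\delta).
\end{equation}

In (a) we may take $\delta\le1$, and the last term vanishes for $j\ge2$. Backward induction gives $m_j\le C\sum_{l\ge j}\epsilon_l(\tau)$ for $j>k$. Then (\ref{sh1}) and (\ref{rec}) give (\ref{ours}).

In (b), let $n\to\infty$, then $\delta\to0$ and $\tau\to\infty$ in (\ref{sh2}). Backward induction shows that $m_j\to0$ in probability for $j\ge2$. Then (\ref{sh1}) and (\ref{rec}) show that $r_k\to0$ in probability. \qed

\section*{References}
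\begin{list}{}{\setlength{\leftmargin}{2em}\setlength{\itemindent}{-2em}\setlength{\itemsep}{1pt}}
\item Bach, F. (2024). \emph{Learning theory from first principles}. MIT Press.
\item Kanade, V., Rebeschini, P., \& Va\v{s}kevi\v{c}ius, T. (2022). Exponential tail local Rademacher complexity risk bounds without the Bernstein condition. arXiv:2202.11461.
\item Ledoux, M., \& Talagrand, M. (1991). \emph{Probability in Banach spaces}. Springer.
\item Liang, T., Rakhlin, A., \& Sridharan, K. (2015). Learning with square loss: Localization through offset Rademacher complexity. arXiv:1502.06134.
\item Liu, Y., Wang, Y., Kosorok, M. R., Zhao, Y., \& Zeng, D. (2016). Robust hybrid learning for estimating personalized dynamic treatment regimens. arXiv:1611.02314.
\item Liu, Y., Wang, Y., Kosorok, M. R., Zhao, Y., \& Zeng, D. (2018). Augmented outcome-weighted learning for estimating optimal dynamic treatment regimens. \emph{Statistics in Medicine}, 37, 3776--3788.
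\item Meir, R., \& Zhang, T. (2003). Generalization error bounds for Bayesian mixture algorithms. \emph{Journal of Machine Learning Research}, 4, 839--860.
\item Murphy, S. A. (2003). Optimal dynamic treatment regimes. \emph{Journal of the Royal Statistical Society, Series B}, 65, 331--355.
\item Sakaguchi, S. (2024). Policy learning for optimal dynamic treatment regimes with observational data. arXiv:2404.00221.
\item Sridharan, K., Shalev-Shwartz, S., \& Srebro, N. (2008). Fast rates for regularized objectives. \emph{Advances in Neural Information Processing Systems}, 21, 1545--1552.
\item Steinwart, I., \& Christmann, A. (2008). \emph{Support vector machines}. Springer.
\item Steinwart, I., \& Scovel, C. (2007). Fast rates for support vector machines using Gaussian kernels. \emph{Annals of Statistics}, 35, 575--607.
\item Wang, Z. (2026). A general theory of outcome weighted learning for individualized treatment rules. arXiv:2603.10204.
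\item Zhao, Y., Zeng, D., Laber, E. B., \& Kosorok, M. R. (2015). New statistical learning methods for estimating optimal dynamic treatment regimes. \emph{Journal of the American Statistical Association}, 110, 583--598.
\item Zhao, Y., Zeng, D., Rush, A. J., \& Kosorok, M. R. (2012). Estimating individualized treatment rules using outcome weighted learning. \emph{Journal of the American Statistical Association}, 107, 1106--1118.
\item Zhou, X., \& Kosorok, M. R. (2017). Augmented outcome-weighted learning for optimal treatment regimes. arXiv:1711.10654.
\end{list}

\end{document}
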